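# Sharp Limits of Multiplier Rules and Moreau–Yosida Rates for Scalar Balance Laws with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of the initial data of a scalar balance law in $d$ space dimensions under a pointwise upper bound on the terminal state. A smooth flux $f$ is said to have an inflection if some component $\nu\cdot f$ is neither convex nor concave. For every such flux we construct problems whose solutions satisfy the bound with a fixed margin and yet are not stationary, so that no Lagrange multiplier exists. For $d\ge2$, the Moreau–Yosida approximations of these problems violate the bound by a fixed amount for every penalty parameter. For Lipschitz initial data, and under a constraint qualification which allows the data to be lowered, we determine the optimal $L^p$ rate of the violation for every non-affine smooth flux, every $d$ and every $p$. If $f$ has an inflection and $d\ge 2$, the rate changes its form at $p=2d/(d-1)$. The lower bounds are attained with $C^\infty$ data, and with piecewise $C^1$ data they persist under perturbations.

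**Key words.** optimal control, entropy solution, state constraints, Moreau–Yosida, lower bounds

**AMS subject classifications.** 49K20, 35L65, 35L67, 49K40

## 1. Introduction

We study state constrained problems of the form

$$
\min_{w\in W_{ad}} J(w):=\int_D\psi(y(T,x;w),y_d(x))\,dx+R(w)\quad\text{s.t.}\quad y(T,\cdot\,;w)\le\bar y\ \text{ a.e.},\tag{P}
$$

where $y(\cdot\,;w)$ is the entropy solution of

$$
y_t+\operatorname{div}f(y)=g(t,x,y)\ \text{ on }(0,T)\times\mathbb R^d,\qquad y(0,\cdot)=u_0(\cdot\,;w).\tag{1}
$$

In terms of the violation $v(w):=(y(T,\cdot\,;w)-\bar y)_+$, the Moreau–Yosida regularization [7] reads

$$
\min_{w\in W_{ad}}J_\gamma(w):=J(w)+\frac1{2\gamma}\|v(w)\|_2^2,\qquad 0<\gamma\le 1.\tag{P$_\gamma$}
$$

We denote the optimal values by $j$ and $j_\gamma$.

Schmitt and Ulbrich [11] treat $d=1$ and a strongly convex flux, with switched initial and boundary data. Building on [10, 13], they obtain measure-valued multipliers at nondegenerate solutions that satisfy Robinson's condition. They also prove that solutions $w_\gamma$ of $(\mathrm P_\gamma)$ converge along subsequences, without a rate, and that $\lambda_\gamma:=v(w_\gamma)/\gamma$ approximates a multiplier. They suggest an extension to the Euler equations.

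We show where such results end when the flux and the dimension are arbitrary. The dividing line is whether $f$ has an *inflection*, that is, whether $\nu\cdot f''$ changes sign for some $\nu\in\mathbb R^d$. Examples are $f(y)=y^3$ and the Burgers flux $(y^2/2,y^3/3)$. Put

$$
\theta_1(p):=\frac{1+d/p}{d+1},\qquad \theta_0(p):=\frac{d/p}{d-1},\qquad p^*:=\frac{2d}{d-1},\tag{2}
$$

with $\theta_0=p^*=\infty$ if $d=1$. Then $\theta_0(p)<\theta_1(p)$ exactly when $p>p^*$. We prove the following for smooth fluxes.

* **Multipliers** (Theorem 10). For Lipschitz initial data, a strictly inactive state constraint can always be dropped locally if and only if $f$ has no inflection. If $f$ has one, the multiplier rule fails, even in Fritz John form.
* **Upper bounds** (Theorem 12). If the local solutions $w_\gamma$ can be lowered uniformly (Definition 2), then $\|v(w_\gamma)\|_p\le C\gamma^{\min\{\theta_0(p),\theta_1(p)\}}$. For Lipschitz data and a flux without inflection, the exponent is $\theta_1(p)$. For global solutions, $j-j_\gamma\le C\gamma^{1/(d+1)}$. Nothing is assumed about the shocks.
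* **Lower bounds** (Theorem 13). None of these exponents can be improved for any non-affine flux, even with $C^\infty$ data. If $d\ge2$ and $f$ has an inflection, then no locally bounded integral penalty forces the violation to zero uniformly (Corollary 14).

The examples with switched data are stable under $C^1$ perturbations of the pieces, the switching surfaces and the bound. Boundary controls are not considered.

Three earlier works are closest to ours. Campos Pinto, Cohen, Dahmen and DeVore [4] prove Hausdorff stability of solution graphs for convex fluxes in one dimension, and its failure for nonconvex and genuinely multidimensional fluxes. Our counterexamples rest on an instability of that kind. We determine the size of the unstable set and show that the optimization selects it.

Bressan and Nguyen [3] construct, for convex fluxes and without state constraints, an open set of problems in which two shocks of the optimal state merge at time $T$. There the known optimality conditions do not apply. In our examples their conclusion is false.

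Hintermüller, Schiela and Wollner [6] obtain rates for elliptic problems by interpolating between an $L^1$ bound on $\lambda_\gamma$ and the smoothness of the state. We use their idea when $f$ has no inflection. In general no smoothness is available, and we replace it by a bound of order $\gamma$ on the total variation of $v(w_\gamma)^2$.

Section 2 contains two estimates for entropy solutions and the shock configurations behind the examples. Section 3 defines the examples and treats multipliers. Section 4 proves the rates. The geometric part of the construction is carried out in Appendix A.

## 2. The initial value problem

We write $x=(x_1,x')$, where $x'$ is absent if $d=1$. Further, $B_r$ is the open ball of radius $r$ about $0$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R^d)$.

### 2.1. Entropy solutions and basic assumptions

**(A1)** $f$ and $g$ are $C^\infty$, $g_y$ is bounded, and $g$ and all its derivatives are bounded for bounded $y$. The set $D\neq\emptyset$ is open and bounded, $\psi\in C^1(\mathbb R^2)$ and $y_d\in L^\infty(D)$.

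**(A2)** $W_{ad}\ne\emptyset$ is a compact convex subset of a Banach space $W$, and $R$ is Lipschitz on it. The map $w\mapsto u_0(w)$ is bounded in $L^\infty$ and Lipschitz into $L^1(B_r)$ for every $r$. The bound $\bar y$ is Lipschitz, and $\bar y\ge M+1$ outside some ball, where $M$ bounds all states $|y(\cdot\,;w)|$.

With suprema taken over $|y|\le M+1$, put
$$\Lambda:=1+\sup|f'|,\qquad L:=\sup\max\{|g_y|,|\nabla_xg|\},\qquad K:=\max\{\sup|f''|,2L\}.$$

**Proposition 1** (Kružkov [9]; see also [5, Ch. 6]). *For bounded data, (1) has a unique entropy solution. It lies in $C([0,T];L^1_{loc})$ and is the vanishing viscosity limit. If $y,\tilde y$ are entropy solutions bounded by $M$ on a cone with sections $S_t=x+B_{r-\Lambda(t-t_0)}$, $t\ge t_0$, then*

$$
\int_{S_t}(y-\tilde y)_+(t)\le e^{L(t-t_0)}\int_{S_{t_0}}(y-\tilde y)_+(t_0).\tag{3}
$$

Hence $J$ and $v:W_{ad}\to L^1$ are Lipschitz. The functions $v(w)$ are uniformly bounded and supported in a fixed ball. Problem $(\mathrm P_\gamma)$ has a global solution, and so has (P) if it has a feasible point.

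**Definition 2.** Write $u\prec_s\tilde u$ if $u(\cdot+h)+s\le\tilde u$ a.e. for every $|h|\le s$. A control $w\in W_{ad}$ is *lowerable*, with constants $C_0$ and $\bar s\in(0,1]$, if for every $s\in(0,\bar s]$ there is $w^s\in W_{ad}$ with
$$\|w^s-w\|\le C_0s\quad\text{and}\quad u_0(w^s)\prec_su_0(w).$$

This is our constraint qualification. It plays the role of the hypothesis on $W_{ad}$ in [11, Theorem 29]. For Lipschitz initial data it suffices that the control can subtract small constants.

### 2.2. Two estimates

The first estimate says that the distance between the graphs of two ordered solutions decays at most exponentially. It resembles the avoidance principle for curvature flows. For $g=0$, a purely horizontal distance is preserved by comparison and translation invariance; see also Brenier's level set formulation [2]. We need the vertical distance too.

**Lemma 3** (Separation). *Let (A1) hold, and let $y,\tilde y$ be entropy solutions bounded by $M$. If $y(0)\prec_s\tilde y(0)$ with $0<s\le1$, then $y(t)\prec_{r(t)}\tilde y(t)$ for all $t\le T$, where $r(t):=se^{-Kt}$.*

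*Proof.* Let $p=y(t',z)$, $q=\tilde y(t,x)$, $r=r(t')$, $G=(p+r-q)_+$ and $\chi=\mathbb 1_{\{G>0\}}$. We add two one-sided Kružkov inequalities. The first compares $\tilde y$ with the constant $p+r$. The second compares $y$ with $q-r(t')$, which is a classical solution with source $-r'$. This gives

$$
(\partial_t+\partial_{t'})G+\operatorname{div}_xA+\operatorname{div}_z\tilde A\le\chi\,\big(g(t',z,p)-g(t,x,q)+r'\big),
$$

where $A=\chi\,(f(p+r)-f(q))$ and $\tilde A=\chi\,(f(p)-f(q-r))$.

On $\{G>0\}$ we have $|p-q|\le G+r$. Since $r'\le-2Lr$, the right side is at most $LG+C|t-t'|$ wherever $|z-x|<r$. Let $t'\to t$ as usual and substitute $h=z-x$. Then

$$
G_t+\operatorname{div}_xA+\operatorname{div}_h(\tilde A-A)\le LG\qquad\text{on }\{|h|<r(t)\}.
$$

Here $|A|\le\Lambda G$, and

$$
|\tilde A-A|=\chi\,\Big|\int_q^{p+r}\big(f'(k-r)-f'(k)\big)\,dk\Big|\le KrG=-r'G .
$$

So the sets $\{|x|<\rho-\Lambda t,\ |h|<r(t)\}$ shrink at least as fast as $G$ propagates. We integrate over them, using cutoffs from inside. As $G=0$ there at $t=0$, Gronwall's lemma gives $G=0$ a.e. on them, for every $\rho$. Continuity of translations in $L^1_{loc}$ yields the claim for every $|h|\le r(t)$. ∎

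**Lemma 4** (Fluxes without inflection). *Let (A1) and (A2) hold, let $f$ have no inflection, and let the data $u_0(w)$ be uniformly Lipschitz. Then for all $w\in W_{ad}$ and $\tau\in[0,1]$, the function $\omega=(y(T;w)-\bar y+\tau)_+$ satisfies $\|\omega\|_\infty^{d+1}\le C\|\omega\|_1$.*

*Proof.* If two nonzero values of $f''$ had different directions, the difference $\nu$ of their unit vectors would give an inflection. So after an orthogonal change of variables, $f''=\kappa e_1$ with $\kappa\ge0$.

Let $y$ first denote the solution with viscosity $\mu>0$ and mollified datum. It has bounded derivatives and is bounded uniformly in $\mu$. We enlarge $L$ to cover its range. Put $\mathcal L=\partial_t+f'(y)\cdot\nabla-\mu\Delta$. Let $\ell$ solve $\ell'=L\ell+2L$, with $\ell(0)$ twice the Lipschitz constant of the data.

The derivative $q=\partial_1y$ satisfies $\mathcal Lq=(g_y-\kappa q)q+\partial_1g$. Hence $\mathcal L(q-\ell)\le g_y(q-\ell)$, and $q\le\ell$ by the maximum principle.

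Now let $n\perp e_1$ with $|n|\le1$, and put $N=\ell(T)\sup\kappa$ and $z=q+e^{-Nt}\partial_ny$. Then

$$
\mathcal L(z-\ell)=(g_y-\kappa q-N)(z-\ell)+\big[(N-\kappa\ell)q-N\ell\big]+\big[g_y\ell+\partial_1g+e^{-Nt}\partial_ng-\ell'\big].
$$

Both square brackets are nonpositive, so $z\le\ell$.

Letting $\mu\to0$, we get $y(T,x-h)\ge y(T,x)-\ell(T)h_1$ a.e., for every $h$ in the cone $|h'|\le e^{-NT}h_1$. Thus $\omega(x-h)\ge\omega(x)-C|h|$ for these $h$. Integration over the cone gives $\|\omega\|_1\ge c\,\omega(x)^{d+1}$ for a.e. $x$. ∎

### 2.3. Solutions with a corner or an island

Let $g=0$. We construct two configurations, labelled by $\alpha$.

* For $\alpha=1$ we assume that $f$ is not affine. Then $d$ almost parallel shocks meet at time $T$, and the region of the highest state ends in a *corner*.
* For $\alpha=0$ we assume that $f$ has an inflection. One further shock cuts this region off from behind and leaves an *island*.

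Put $V(k,k'):=\int_0^1f'(k+\tau(k'-k))\,d\tau$, write $V=(V_1,V')$, and let $F:=f_1$.

**Lemma 5.** *After an orthogonal change of variables there are states $a_1>\dots>a_{d+1}$ with $F''>0$ on $[a_{d+1},a_1]$, and for $\alpha=0$ a further state $a_0<a_{d+1}$, such that for $i=\alpha,\dots,d$*

$$
V_1(a_i,k)>V_1(k,a_{i+1})\quad\text{for all $k$ in the closed interval between $a_i$ and $a_{i+1}$}.\tag{4}
$$

*The speeds $c_i:=V_1(a_i,a_{i+1})$ are strictly decreasing in $i$, and $m:=(a_1-a_2)/4\le1$.*

*Proof.* For $\alpha=1$, choose the first axis and $a_1$ so that $F''(a_1)>0$.

For $\alpha=0$, orient the first axis so that $F''(k_1)<0<F''(k_2)$ for some $k_1<k_2$. The largest minimizer $k_*$ of $F'$ on $[k_1,k_2]$ is an interior point, and $V_1(k_1,k_*)>F'(k_*)$. There are points $a_1>k_*$ arbitrarily close to $k_*$ with $F''(a_1)>0$. Choose one for which $S:=V_1(\cdot,a_1)$ satisfies $S(k_1)>S(a_1)$.

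Let $c_0\in(S(a_1),S(k_1))$ be a regular value of $S$. Let $a_0$ be the largest solution of $S=c_0$ below $a_1$. Then $S<c_0$ on $(a_0,a_1]$. This gives (4) for $i=0$ and $k\neq a_0$, because $c_0$ is a convex combination of the two sides. For $k=a_0$ it follows from $(c_0-F'(a_0))/(a_1-a_0)=S'(a_0)<0$.

In both cases take $a_2,\dots,a_{d+1}$ close to $a_1$. Strict convexity gives (4) for $i\ge1$. At the endpoints, (4) reads $F'(a_i)>c_i>F'(a_{i+1})$, so the speeds decrease. ∎

Condition (4) is a strict form of Oleinik's condition. It makes nearby nonplanar shocks admissible, as in Serre [12].

Let $\beta_1,\dots,\beta_d\in\mathbb R^{d-1}$ be the vertices of a simplex that contains the unit ball and satisfies $\sum_j\beta_j=0$. Thus $\min_j\beta_j\cdot x'\le-|x'|$. Put $b_0=0$ and define $b_1,\dots,b_d$ by the triangular system

$$
\sum_{i=1}^j\pi_{ji}b_i=\beta_j,\qquad\pi_{ji}:=\frac{a_i-a_{i+1}}{a_1-a_{j+1}}>0.\tag{5}
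$$

Note that $\sum_{i=1}^j\pi_{ji}=1$. For small $\varepsilon>0$, the reference fronts are the graphs $x_1=\sigma_i^*(t,x')$ with

$$
\sigma_i^*(t,x'):=\varepsilon b_i\cdot x'+(t-T)\big(c_i-\varepsilon b_i\cdot V'(a_i,a_{i+1})\big).
$$

All of them pass through $(T,0)$.

A control is a tuple $w=(\varphi_\alpha,\dots,\varphi_{d+1},\zeta_\alpha,\dots,\zeta_d)$ with $\varphi_i\in C^1_b(\mathbb R^d)$ and $\zeta_i\in C^1_b(\mathbb R^{d-1})$. Its norm is the largest $C^1$ norm of its components. With $u^i=a_i+\varphi_i$, the initial datum is

$$
u_0(x;w)=u^\alpha(x)+\sum_{i=\alpha}^d(u^{i+1}-u^i)(x)\,\mathbb 1_{\{x_1>\sigma_i^*(0,x')+\zeta_i(x')\}}.\tag{6}
$$

We always assume $\|w\|\le\varepsilon^2\le1$ and take $M=3\sum_i(|a_i|+1)$. In this subsection and in Appendix A, constants are independent of $\varepsilon$ and $w$.

**Lemma 6** (Fronts). *For small $\varepsilon$ the following holds.*

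1. *The datum $u^i$ has a classical solution $Y_i$ on $[0,T]\times\mathbb R^d$, with $|Y_i-a_i|\le\varepsilon^2$ and $\|Y_i-a_i\|_{C^1}\le C\varepsilon^2$.*
2. *There is $\sigma_i$ with $\sigma_i(0)=\sigma_i^*(0)+\zeta_i$ and $\|\sigma_i-\sigma_i^*\|_{C^1}\le C\varepsilon^2$ such that $x_1=\sigma_i(t,x')$ is an entropy shock with left state $Y_i$ and right state $Y_{i+1}$.*
3. *There is a unique $\xi=\xi(w)$ with $\sigma_i(T,\xi')=\xi_1$ for $i=1,\dots,d$. It satisfies $|\xi_1|+\varepsilon|\xi'|\le C\varepsilon^2$.*

*For fixed $\varepsilon$, the quantities $Y_i$, $\sigma_i$ and $\xi$ are Lipschitz functions of $w$ in the supremum norm.*

*Proof.* The method of characteristics gives (1).

The field $V(Y_i,Y_{i+1})$ is $C\varepsilon^2$-close in $C^1$ to a constant. So its flow is $C\varepsilon^2$-close in $C^1$ to a translation. Define the graph of $\sigma_i(t)$ as the image of the initial graph under this flow. The Rankine–Hugoniot condition then holds by construction. The normal is $n=(1,-\nabla\sigma_i)=e_1+O(\varepsilon)$. By (4) and compactness, $n\cdot V(Y_i,k)>n\cdot V(k,Y_{i+1})$ for all $k$ between the two states. This implies the entropy condition and proves (2).

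The equations in (3) read
$$\xi_1-b_i\cdot(\varepsilon\xi')=(\sigma_i-\sigma_i^*)(T,\xi').$$
By (5) and the affine independence of the $\beta_j$, the left side is an invertible linear function of $(\xi_1,\varepsilon\xi')$. The right side is $O(\varepsilon^2)$ and has Lipschitz constant $O(\varepsilon)$ in these variables. The contraction principle gives (3).

The Lipschitz dependence follows from Gronwall's lemma for $Y_i$ and the flows, and from the contraction for $\xi$. ∎

For $\alpha=0$ we call $\delta_0(w):=\xi_1-\sigma_0(T,\xi')$ the *length of the island*. It may be negative, and it is $O(\varepsilon^2)$. Define the cones

$$
\Gamma:=\{x:\ \xi_1-x_1\ge\tfrac\varepsilon2|x'-\xi'|\},\qquad\Gamma':=\{x:\ |x'-\xi'|<\xi_1-x_1<1\}\subset\Gamma .
$$

**Proposition 7** (Structure of the terminal state). *For small $\varepsilon$, all $\|w\|\le\varepsilon^2$ and a.e. $x\in B_2$:*

1. *$y(T,x)\le Y_1(T,x)$.*
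2. *$y(T,x)\le a_2+\varepsilon^2$ if $x\notin\Gamma$. For $\alpha=0$, the same holds if $\xi_1-x_1>2\delta_0$.*
3. *$y(T,x)=Y_1(T,x)$ if $x\in\Gamma'$ and, in the case $\alpha=0$, also $\xi_1-x_1<\delta_0/2$.*

*Proof.* See Appendix A. ∎

## 3. The optimal control problem

### 3.1. The model problems

Let $l(x)=a_1-mx_1$ for $\alpha=1$, and $l(x)=a_1-2m$ for $\alpha=0$. In both cases $l\ge a_2+2m$ on $B_2$. Fix $\bar y^*\in C^\infty$ with
$$\bar y^*=l\ \text{ on }B_1,\qquad\bar y^*\ge l\ \text{ on }B_2,\qquad\bar y^*=M+2\ \text{ outside }B_2.$$
Fix $D$, and let $\psi,y_d$ satisfy $\psi_y(y,y_d(x))\le-1$ for $|y|\le M$. An example is $\psi=\frac12(y-y_d)^2$ with $y_d\ge M+1$.

For $\vartheta\in\{0,1\}$, let $w_\vartheta^\uparrow$ be the control with all $\varphi_i\equiv1$, with $\zeta_i\equiv\vartheta$ for $i\ge1$, and with $\zeta_0\equiv-\vartheta$ if $\alpha=0$.

**Definition 8.** Given $\varepsilon,s_0,\eta,\varrho>0$, a *model problem of type $\alpha$* is one of the following.

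* *Switched data.* The datum is (6), $w^\uparrow:=w_1^\uparrow$, and $W_{ad}=\mathcal C+[-2s_0,2s_0]\,w^\uparrow$. Here $\mathcal C$ is any nonempty compact convex set of controls of norm at most $\eta$. Further, $\bar y$ is any function with $\|\bar y-\bar y^*\|_{C^1}\le\eta$, and $R$ is any function with Lipschitz constant at most $\eta$.
* *Smooth data.* Here $W_{ad}=[-2s_0,2s_0]\subset\mathbb R$, $w^\uparrow:=1$, $\bar y=\bar y^*$, $R=0$, and
$$
u_0(x;w)=w+a_\alpha+\sum_{i=\alpha}^d(a_{i+1}-a_i)\,H\Big(\frac{x_1-\sigma_i^*(0,x')}{\varrho}\Big).
$$
The function $H\in C^\infty$ is nondecreasing, vanishes on $(-\infty,-1]$, and satisfies $H(z)+H(-z)=1$.

**Lemma 9.** *One can choose $\varepsilon$, then $s_0$, and then $\eta$ and $\varrho$, so that every model problem satisfies (A1) and (A2) and has a feasible point. Moreover, there are a Lipschitz function $\delta:W_{ad}\to\mathbb R$ and constants $c,C,\delta_*>0$ with the following properties.*

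1. *If $\delta(w)\le0$, then $v(w)=0$. If $\delta(w)>0$, then*
$$
c\,\delta(w)^{\alpha+d/p}\le\|v(w)\|_p\le C\,\delta(w)^{\alpha+d/p},\qquad1\le p\le\infty.\tag{7}
$$
2. *Let $\alpha=0$. If $\delta(w)\le0$, then $y(T;w)\le\bar y-m$ a.e. If $\delta(w)>0$, then $\|v(w)\|_\infty\ge m$.*
3. *If $\delta(w)<\delta_*$ and $0\le s\le s_0$, then $w+sw^\uparrow\in W_{ad}$ and*
$$
J(w+sw^\uparrow)\le J(w)-cs.\tag{8}
$$
4. *All $w$ with $\delta(w)>-\delta_*$ are lowerable, with common constants.*

*Proof.* We require $\eta+2s_0\le\varepsilon^2\le m/2$. Assumptions (A1) and (A2) are then immediate. Steps 1–3 treat switched data.

**Step 1: the violation.** Outside $B_2$ we have $y(T)\le\bar y-1$. At the points covered by Proposition 7(2) we have $y(T)\le\bar y-m$.

For $\alpha=0$, take $\delta=\delta_0$. The remaining points lie in $\Gamma\cap\{\xi_1-x_1\le2\delta\}$, which has measure at most $C\delta_+^d$. On $\Gamma'\cap\{\xi_1-x_1<\delta/2\}\subset B_1$, Proposition 7(3) gives $v\ge m$. This proves (1) and (2).

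For $\alpha=1$, let $G=Y_1(T)-l-(\bar y-\bar y^*)$ and $\delta=G(\xi)=O(\varepsilon^2)$. Then $Y_1(T)-\bar y\le G$ on $B_2$, with equality on $B_1$. We have $\nabla G=me_1+O(\varepsilon^2)$, and $|x-\xi|\le(1+2/\varepsilon)(\xi_1-x_1)$ on $\Gamma$. So for small $\varepsilon$,

$$
\delta-2m(\xi_1-x_1)\le G(x)\le\delta-\tfrac m2(\xi_1-x_1)\quad\text{on }\Gamma .
$$

By Proposition 7, $v\le\delta_+$, and $v$ vanishes outside $\Gamma\cap\{\xi_1-x_1\le2\delta/m\}$. Moreover, $v\ge\delta/2$ on $\Gamma'\cap\{\xi_1-x_1<\delta/(4m)\}$. This proves (1). In both cases $\delta$ is Lipschitz by Lemma 6.

**Step 2: the sign of $\delta$.** Let $\bar y=\bar y^*$ and $w=sw_\vartheta^\uparrow$. The fronts are planar, with $\sigma_i(T,x')=\varepsilon b_i\cdot x'+h_i(s)$, $h_i(0)=0$ and

$$
h_i'(0)=\pm\vartheta+T\,\frac{F'(a_i)-F'(a_{i+1})}{a_i-a_{i+1}}+O(\varepsilon).
$$

The minus sign applies to $i=0$. By (4), $h_i'(0)>0$ for $i\ge1$, and $h_0'(0)<0$. From (5) and $\sum_j\beta_j=0$ we get
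$$\xi_1=\frac1d\sum_{j=1}^d\sum_{i=1}^j\pi_{ji}h_i(s).$$
Now $\delta=\xi_1-h_0$ for $\alpha=0$, and $\delta=s+m\xi_1$ for $\alpha=1$. In either case $\delta$ vanishes at $s=0$ and has positive derivative there. Choose $s_0$ so that $\delta(sw_\vartheta^\uparrow)$ has the sign of $s$ for $|s|\le2s_0$ and both $\vartheta$.

By Lipschitz continuity there is $\delta_*>0$ such that, for small $\eta$, all $\tilde w\in\mathcal C$ and all permitted $\bar y$,

$$
\pm\delta(\tilde w\pm sw^\uparrow)\ge\delta_*\quad\text{for }s_0\le s\le2s_0 .
$$

Hence feasible points exist. Also, for $0\le s\le s_0$, we have $w+sw^\uparrow\in W_{ad}$ if $\delta(w)<\delta_*$, and $w-sw^\uparrow\in W_{ad}$ if $\delta(w)>-\delta_*$.

**Step 3: raising and lowering.** Adding $sw^\uparrow$ increases the first term in (6) by $s$ and leaves the differences $u^{i+1}-u^i$ unchanged. It moves each surface by $s$ in the direction that increases the corresponding summand. The pieces and surfaces are uniformly Lipschitz, so

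$$
u_0(w)\prec_{cs}u_0(w+sw^\uparrow),\tag{9}
$$

with $c$ independent of $\eta$. This gives (4). Lemma 3 yields $y(T;w+sw^\uparrow)\ge y(T;w)+ce^{-KT}s$. Since $\psi_y\le-1$, (8) follows for small $\eta$.

**Step 4: smooth data.** The datum is Lipschitz, so (9) holds with $c$ depending on $\varrho$. It remains to show that for small $\varrho$ the terminal state agrees on $B_2$ with that of the switched control $w\,w_0^\uparrow$. Steps 1–3 then apply with $\vartheta=0$.

A single layer is a one-dimensional problem with flux $\tilde F=(1,-\varepsilon b_i)\cdot f$ and end states $k_-=a_i+w$, $k_+=a_{i+1}+w$. Replacing $y$ by $-y$ if necessary, assume $k_-<k_+$. Centre the layer at $z=0$. By the symmetry of $H$, the datum has a convex primitive $U_0$ with $U_0(z)=k_\pm z$ for $\pm z\ge\varrho$.

For convex Lipschitz $U_0$, the viscosity solution of $U_t+\tilde F(U_z)=0$ is given by Hopf's formula [1],

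$$
U(t,z)=\max_{k\in[k_-,k_+]}\big(kz-U_0^*(k)-t\tilde F(k)\big),
$$

and $U_z$ is the entropy solution [8].

Let $\mathrm{dist}(k)$ be the distance from $k$ to $\{k_-,k_+\}$. The conjugate $U_0^*$ vanishes at $k_\pm$ and satisfies $U_0^*\ge-\varrho\,\mathrm{dist}$. By (4), $\tilde F$ exceeds its chord by at least $c\,\mathrm{dist}$, with $c$ independent of $w$ and $\varrho$. So for $t\ge t_0:=\varrho/c$ the maximum is attained at an endpoint. The layer has then become exactly the sharp shock that starts at $z=0$.

For small $\varepsilon$ the initial planes are ordered and a fixed distance apart in $B_{3+\Lambda T}$. For small $\varrho$, a ball of radius $2\Lambda t_0$ centred in $B_{2+\Lambda T}$ therefore meets at most one layer. By (3), the smooth and the switched datum give the same state on $B_{2+\Lambda T}$ at time $t_0$, and hence on $B_2$ at time $T$. ∎

From now on the parameters of the model problems are chosen as in Lemma 9.

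### 3.2. Failure of the first order conditions

**Theorem 10** (Inactive constraints).

1. *Let (A1) and (A2) hold, let the data $u_0(w)$ be uniformly Lipschitz, and let $f$ have no inflection. If a local solution $\bar w$ of (P) satisfies $y(T;\bar w)\le\bar y-\tau$ for some $\tau>0$, then it is a local minimizer of $J$ on $W_{ad}$.*
2. *Let $f$ be smooth with an inflection, and let $d\ge1$. Every model problem of type $0$ has a global solution. Each of its local solutions $\bar w$ satisfies, for $0\le s\le s_0$,*
$$
y(T;\bar w)\le\bar y-m\ \text{ a.e.},\qquad\bar w+sw^\uparrow\in W_{ad},\qquad J(\bar w+sw^\uparrow)\le J(\bar w)-cs .
$$

*Proof.* (1) We may assume $\tau\le1$. By (3), $\|(y(T;w)-\bar y+\tau)_+\|_1\le C\|w-\bar w\|$. By Lemma 4, this function is at most $\tau$ for $w$ near $\bar w$. All such $w$ are therefore feasible.

(2) Feasible points exist, and they satisfy $\delta\le0$ by (7). Now apply Lemma 9(2) and (3). ∎

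In the situation of part (2), a nonnegative measure that satisfies the complementarity condition must vanish. The variational inequality of [11, Theorem 24], or of a Fritz John system, then says that $J$ has no admissible direction of linear descent at $\bar w$. But $w^\uparrow$ is such a direction. The constraint binds through an island that vanishes exactly at time $T$ and leaves no trace in the terminal state.

The same obstruction occurs in gas dynamics.

**Example 11.** Consider the isothermal Euler equations
$$\rho_t+q_x=0,\qquad q_t+(q^2/\rho+\rho)_x=0 .$$
For $w\in[1,3]$, let the initial state $(\rho,q)$ be $(4,6)$ for $x<-w$, $(1,0)$ for $|x|<w$, and $(4,-6)$ for $x>w$. Two Lax shocks with speeds $\pm2$ collide at $t=w/2$. Afterwards, the state $(16,0)$ lies between two Lax shocks with speeds $\mp\frac12$.

We minimize
$$J(w)=-\int_{-4}^4\rho(1,x)\,dx=6w-44\quad\text{subject to}\quad\rho(1,\cdot)\le8.$$
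The feasible set is $[2,3]$. At the solution $\bar w=2$, an interior point of $[1,3]$, we have $\rho(1,\cdot)=4$ a.e. and $J'(\bar w)=6$. So the structural hypothesis in the extension suggested in [11, §5] cannot be omitted.

## 4. Moreau–Yosida regularization

### 4.1. Upper bounds

**Theorem 12.** *Let (A1) and (A2) hold. Let $w_\gamma$ be local solutions of $(\mathrm P_\gamma)$ that are lowerable with constants independent of $\gamma$. Then $v_\gamma:=v(w_\gamma)$ satisfies*

$$
\|v_\gamma\|_1+\operatorname{TV}(v_\gamma^2)\le C\gamma,\qquad\|v_\gamma\|_p\le C\gamma^{\min\{\theta_0(p),\theta_1(p)\}}\quad(1\le p\le\infty).\tag{10}
$$

*If $f$ has no inflection and the data $u_0(w)$ are uniformly Lipschitz, then $\|v_\gamma\|_p\le C\gamma^{\theta_1(p)}$ for all $p$.*

*For any flux and small $\gamma$, there is a feasible control within distance $C\gamma^{1/(d+1)}$ of $w_\gamma$. If the $w_\gamma$ are global solutions, then $0\le j-j_\gamma\le C\gamma^{1/(d+1)}$ for small $\gamma$.*

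*Proof.* Write $v=v_\gamma$. Let $w^s$ be the lowered controls, and put $v^s=v(w^s)$ and $\rho=se^{-KT}/(1+\operatorname{Lip}\bar y)$. Lemma 3 gives

$$
v^s\le\big(v(\cdot+h)-\rho\big)_+\quad\text{a.e., for every }|h|\le\rho .\tag{11}
$$

For small $s$, local optimality and the Lipschitz continuity of $J$ give

$$
\int\big(v^2-(v^s)^2\big)\,dx\le2\gamma\big(J(w^s)-J(w_\gamma)\big)\le C\gamma\rho .\tag{12}
$$

By (11) with $h=0$, the integrand is at least $\rho v\,\mathbb 1_{\{v>\rho\}}$. Letting $s\to0$ yields $\|v\|_1\le C\gamma$.

By (11) we also have $v^s\le\min\{v,v(\cdot+h)\}$ for $|h|=\rho$. So the integrand is at least $(v^2-v^2(\cdot+h))_+$. Since $v^2-v^2(\cdot+h)$ has integral zero,

$$
\|v^2-v^2(\cdot+h)\|_1\le2C\gamma|h|\quad\text{for all small }h .
$$

This is the bound on $\operatorname{TV}(v^2)$.

The Sobolev inequality for compactly supported $BV$ functions now gives

$$
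\|v\|_{p^*}^2\le C\gamma .\tag{13}
$$

The exponent $\theta_1$ is affine in $1/p$, with $\theta_1(1)=1$ and $\theta_1(p^*)=\frac12$. Interpolation therefore proves (10) for $p\le p^*$. For $p>p^*$, the uniform bound on $v$ gives $\|v\|_p\le C\|v\|_{p^*}^{p^*/p}\le C\gamma^{\theta_0(p)}$.

Under the hypotheses of Lemma 4 we have $\|v\|_\infty\le C\gamma^{1/(d+1)}$. Interpolation with $L^1$ then gives $\theta_1(p)$ for all $p$.

Finally, suppose $v^s\neq0$ for some $s\le\bar s$. By (11) and Fubini's theorem, $v>\rho$ a.e. on some ball of radius $\rho$. Hence $c\rho^{d+1}\le\|v\|_1\le C\gamma$. So $w^s$ is feasible for $s=C_1\gamma^{1/(d+1)}$, if $C_1$ is large and $\gamma$ is small. For global solutions this gives
$$j_\gamma\le j\le J(w^s)\le J(w_\gamma)+Cs\le j_\gamma+Cs.\qquad∎$$

### 4.2. Lower bounds

**Theorem 13** (Sharpness). *Let $f$ be smooth. Let either $\alpha=1$ and $f$ be non-affine, or $\alpha=0$, $d\ge2$ and $f$ have an inflection. For every model problem of type $\alpha$ and all small $\gamma$, the global solutions $w_\gamma$ of $(\mathrm P_\gamma)$ are lowerable with constants independent of $\gamma$, and*

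$$
\|v(w_\gamma)\|_p\ge c\,\gamma^{\theta_\alpha(p)}\quad(1\le p\le\infty),\qquad j-j_\gamma\ge c\,\gamma^{1/(d+2\alpha-1)} .
$$

*Proof.* Let $\delta_\gamma=\delta(w_\gamma)$. Since feasible points exist and $J$ is bounded, $\|v(w_\gamma)\|_2^2\le C\gamma$. By (7), $\delta_\gamma<\delta_*$ for small $\gamma$. If $\delta_\gamma$ were negative, a short step along $w^\uparrow$ would stay feasible and reduce $J_\gamma$ by (8). So $0\le\delta_\gamma<\delta_*$, and Lemma 9(4) gives the lowering property. This part also holds for $\alpha=0$ and $d=1$.

Put $n=d+2\alpha\ge2$. For $0<s\le s_0$, (7) and (8) give

$$
J(w_\gamma)\le J_\gamma(w_\gamma)\le J_\gamma(w_\gamma+sw^\uparrow)\le J(w_\gamma)-cs+C\gamma^{-1}(\delta_\gamma+Cs)^n .
$$

Take $s=\tau\gamma^{1/(n-1)}$. Then

$$
\delta_\gamma\ge\big(c\tau^{1/n}-C\tau\big)\gamma^{1/(n-1)},
$$

and the factor in parentheses is positive for a small fixed $\tau$. Since $(\alpha+d/p)/(n-1)=\theta_\alpha(p)$, (7) proves the first bound.

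A global solution $\bar w$ of (P) has $\delta(\bar w)\le0$. Hence
$$j_\gamma\le J_\gamma(\bar w+sw^\uparrow)\le j-cs+C\gamma^{-1}s^n.$$
The same choice of $s$, with $\tau$ small, proves the second bound. ∎

Fix a non-affine smooth flux, and consider all problems that satisfy (A1) and (A2), have uniformly Lipschitz data, and have uniformly lowerable global solutions $w_\gamma$. Theorems 12 and 13 determine the best exponents valid for this class:

| flux | exponent for $\Vert v(w_\gamma)\Vert_p$ | exponent for $j-j_\gamma$ |
|---|---|---|
| without inflection | $\theta_1(p)$ | $1/(d+1)$ |
| with inflection | $\min\{\theta_0(p),\theta_1(p)\}$ | $1/(d+1)$ |

**Corollary 14.** *Let $f$ be smooth with an inflection, and consider a model problem of type $0$.*

1. *For global solutions $w_\gamma$ and small $\gamma$, we have $\|\lambda_\gamma\|_1\le C\gamma^{1/(d-1)}$ if $d\ge2$, and $\lambda_\gamma=0$ if $d=1$. Every accumulation point of $w_\gamma$ as $\gamma\to0$ solves (P), but the limit $0$ of $\lambda_\gamma$ is not a multiplier for it.*
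2. *Let $d\ge2$, and let $\Phi:[0,\infty)\to[0,\infty)$ be Borel and locally bounded, with $\Phi(0)=0$. Then every local minimizer $w$ of $J+\int\Phi(v)\,dx$ on $W_{ad}$ satisfies $\|v(w)\|_\infty\ge m$.*

*Proof.* (1) The $w_\gamma$ are uniformly lowerable, so (13) applies. For $d\ge2$, (7) and (13) give $\delta_\gamma^{d-1}\le C\gamma$. Hence $\|\lambda_\gamma\|_1\le C\delta_\gamma^d/\gamma\le C\gamma^{1/(d-1)}$. For $d=1$, (13) and Lemma 9(2) force $v(w_\gamma)=0$ for small $\gamma$.

Accumulation points are feasible, and they are optimal because $J(w_\gamma)\le j$. Now apply Theorem 10(2).

(2) Suppose $\delta(w)\le0$. The step $sw^\uparrow$ reduces $J$ by at least $cs$. By (7) and Step 1 of Lemma 9, it creates a bounded violation on a set of measure $O(s^d)$. As $d\ge2$, the total cost decreases for small $s$, a contradiction. So $\delta(w)>0$, and Lemma 9(2) applies. ∎

## 5. Conclusion and possible extensions

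For control of the initial data, and under the lowering condition, two conclusions of [11] hold for every smooth flux in every dimension. The regularized optimal values converge, at the sharp rate $\gamma^{1/(d+1)}$, and the multiplier estimates are bounded in $L^1$. The existence of multipliers and their recovery from $\lambda_\gamma$ fail for every flux with an inflection.

Two questions remain open. The first is whether Lemma 3, and with it Theorem 12, extends to boundary controls. The second is what should replace the multiplier rule. By (10), the vector measures $\nabla(v_\gamma^2)/(2\gamma)$ are bounded, and they are concentrated on the shocks in the island example. Their limits, resolved according to the shock normal, are natural candidates for the missing multipliers.

## Appendix A. Proof of Proposition 7

Let $y^R$ be the solution whose datum is (6) with $\alpha$ replaced by $1$. For $\alpha=0$, let $y^L$ be the solution whose datum keeps only the summand $i=0$. By Lemma 6, $y^L$ equals $Y_0$ to the left of $\sigma_0$ and $Y_1$ to the right of it.

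In (6), the jump with $i=0$ is positive and all other jumps are negative. So (3) gives

$$
y\le y^R\le Y_1,\qquad\text{and}\qquad y\le y^L\ \text{ if }\alpha=0 .\tag{14}
$$

This proves assertion (1).

**Step 1: the region before the interactions.** By Lemma 6, for $i\ge1$ and $0\le\tau\le T$,

$$
\sigma_i(T-\tau,z')=\xi_1+\varepsilon b_i\cdot(z'-\xi')-c_i\tau+O(\varepsilon\tau+\varepsilon^2|z'-\xi'|).\tag{15}
$$

For $i=0$ the same holds with $\xi_1-\delta_0$ in place of $\xi_1$.

Choose $N\ge1$ such that $N(c_i-c_{i+1})\ge2(|b_{i+1}-b_i|+1)$ for $\alpha\le i<d$. For small $\varepsilon$, (15) shows that $\sigma_1<\dots<\sigma_d$ on

$$
\mathcal K:=\{(T-\tau,z):\ N\varepsilon|z'-\xi'|<\tau\le T\}.
$$

If $\alpha=0$ and $\delta_0\ge0$, then also $\sigma_0<\sigma_1$ there. The function that equals $Y_i$ between consecutive fronts is thus an entropy solution on $\mathcal K$.

We require $4\Lambda N\varepsilon<1$ and $6N\varepsilon<T$. The sections of $\mathcal K$ then shrink faster than $\Lambda$, so (3) gives uniqueness on $\mathcal K$. Hence $y^R$ has this piecewise form on $\mathcal K$, with the fronts $\sigma_1,\dots,\sigma_d$. If $\alpha=0$ and $\delta_0\ge0$, so has $y$, with the additional front $\sigma_0$.

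Let $x$ and $r$ satisfy $|x'-\xi'|\le r$ and $0<r\le3$. Put
$$\tau=2N\varepsilon r,\qquad B=x+B_{2\Lambda\tau}.$$
For $z\in B$ we have $|z'-\xi'|<2r$, so $\{T-\tau\}\times B\subset\mathcal K$. On $B$, (15) becomes

$$
\sigma_i(T-\tau,z')=\xi_1+\varepsilon b_i\cdot(x'-\xi')-c_i\tau+O(\varepsilon^2r),\tag{16}
$$

again with $\xi_1-\delta_0$ for $i=0$. By (3), an inequality between two solutions on $B$ at time $T-\tau$ persists on a neighbourhood of $x$ at time $T$.

**Step 2: assertion (3).** Let $x\in\Gamma'$ and $r=\xi_1-x_1$, with $r<\delta_0/2$ if $\alpha=0$. On $B$ at time $T-\tau$,
$$z_1=\xi_1-r+O(\varepsilon r),\qquad\sigma_1=\xi_1+O(\varepsilon r),$$
and $\sigma_0=\xi_1-\delta_0+O(\varepsilon r)$ if $\alpha=0$. For small $\varepsilon$, the ball $B$ therefore lies in the region where $y=Y_1$. So $y(T)=Y_1(T)$ near $x$.

**Step 3: points outside $\Gamma$.** For $d=1$, $y^R$ consists of a single shock, and the claim follows from (14). Let $d\ge2$ and $x\in B_2\setminus\Gamma$. Discarding a null set, we may take $r=|x'-\xi'|\in(0,3]$.

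Choose $C$ so that

$$
p_i:=\xi_1+\varepsilon b_i\cdot(x'-\xi')-c_i\tau+C\varepsilon^2r
$$

bounds (16) from above for all $i\ge1$. By the choice of $N$, $p_1<\dots<p_d$. On $B$, $y^R(T-\tau)$ lies below the decreasing step function of $z_1$ with values $\hat a_i=a_i+\varepsilon^2$ and jumps at the $p_i$.

We solve the equation with this step function as datum. Put $\hat c_i=V_1(\hat a_i,\hat a_{i+1})=c_i+O(\varepsilon^2)$. Choose affine functions $A_i(t,z_1)=\hat a_iz_1-F(\hat a_i)t+\text{const}$ such that

$$
A_i-A_{i+1}=(a_i-a_{i+1})(z_1-p_i-\hat c_it).
$$

The function $\partial_{z_1}\min_iA_i$ has the required datum and satisfies the Rankine–Hugoniot condition. It has only downward jumps, in a range where $F$ is convex. So it is the entropy solution. Moreover,

$$
A_1-A_{j+1}=(a_1-a_{j+1})\Big(z_1-\sum_{i=1}^j\pi_{ji}(p_i+\hat c_it)\Big).
$$

After time $\tau$, this solution is therefore at most $\hat a_2$ to the right of

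$$
\min_j\sum_{i=1}^j\pi_{ji}(p_i+\hat c_i\tau)=\xi_1+\varepsilon\min_j\beta_j\cdot(x'-\xi')+O(\varepsilon^2r)\le\xi_1-\frac\varepsilon2r .
$$

Here we used (5). Since $x\notin\Gamma$, we have $x_1>\xi_1-\varepsilon r/2$. Hence $y(T)\le y^R(T)\le a_2+\varepsilon^2$ near $x$.

**Step 4: points behind the island.** Let $\alpha=0$, $x\in\Gamma$ and $\xi_1-x_1>2\delta_0$. Since $b_0=0$, (15) gives for small $\varepsilon$

$$
\sigma_0(T,x')\ge\xi_1-\delta_0-C\varepsilon^2|x'-\xi'|\ge\xi_1-\delta_0-\tfrac12(\xi_1-x_1)>x_1 .
$$

By (14), $y(T,x)\le Y_0(T,x)\le a_2+\varepsilon^2$ for a.e. such $x$. This completes the proof of assertion (2). ∎
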